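# HOW ROUGH MAY THE KERNEL OF A CROSS-VALIDATED DENSITY ESTIMATOR BE?

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 62G07, secondary 62G20

Key Words and Phrases: Kernel estimator, likelihood cross-validation, uniform consistency, modulus of continuity.

## ABSTRACT

Kernel estimators are studied when the bandwidth maximizes Marron's cross-validated likelihood on an interval. The density is Hölder continuous and positive on the interval, and the kernel is bounded and compactly supported. The estimator is strongly uniformly consistent if the kernel has modulus of continuity $o(1/\log\log(1/\delta))$ and no bandwidth is unbiased throughout the interval. For any concave modulus which is not of that order, a single continuous kernel with that modulus, up to a constant, makes uniform consistency fail for all these densities. Under a lower bound on the bias, the best possible uniform rates are found for two scales of rough kernels.

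## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent with density $f$. For a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-1}K(x/h)$ and

$$\hat f(x,h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

Fix an interval $I=[a,b]$. Marron's form of the cross-validated likelihood is

$$\hat L(h)=\exp\Big\{-n\int_I\hat f(x,h)\,dx\Big\}\prod_{j:X_j\in I}\max(\hat f_j(X_j,h),0).\tag{1.1}$$

Let $\hat h$ maximize $\hat L$ over all $h>0$. To accommodate discontinuous kernels, any choice with $\hat L(\hat h)\ge\frac12\sup\hat L$ is allowed. The error to be studied is

$$R_n=\sup_{x\in\mathbb R}|\hat f(x,\hat h)-f(x)|.$$

Marron's report on uniform consistency, cited below as [M], states three results for densities of Hölder order $\gamma$: that $\hat h$ is at least of order $n^{-1/(2\gamma+1)}$ in probability, that $\hat h\to0$, and that $R_n\to0$ in probability. The kernel is required both to have bounded variation and to satisfy an integral condition on its modulus of continuity, taken from Silverman (1978).

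Later work also uses regular kernels. The optimality theorems of Stone (1984) and Marron (1985) assume Hölder continuity, and Nolan and Pollard (1987) treat least squares cross-validation under bounded variation. Van Es (1991) weakens the smoothness of the density rather than that of the kernel. The classical failures of likelihood cross-validation come from tails; see Hall (1987) and Broniatowski, Deheuvels and Devroye (1989). Restriction to $I$ removes those. Yet if $h\to0$ and $nh/\log n\to\infty$, every Riemann integrable kernel of compact support is uniformly consistent (Devroye and Wagner, 1980). So it might be expected that the kernel conditions of [M] can simply be dropped.

In this paper it is shown that they can be weakened a great deal, but not dropped. The boundary for uniform consistency is the modulus $1/\log\log(1/\delta)$. The boundary for the bandwidth bound of [M] is also found, in terms of an averaged modulus, as are the best possible rates for $R_n$ between these two boundaries. The upper bounds on $R_n$ need a nondegeneracy condition on the bias. Such a condition is missing from [M], and Theorem 4 shows that one is needed there too.

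The upper bounds combine decoupling (see de la Peña and Giné, 1999) with the adaptive truncation of Ossiander (1987). The examples build on the familiar fact that one real parameter can fit many observations, as the family $\sin(tx)$ does (Vapnik, 1995). The additional point is to make this overfitting reward small bandwidths more than large ones.

## 2. ASSUMPTIONS AND THEOREMS

The following conditions on the density are in force throughout:

(f.1) $f$ is bounded.

(f.2) $\inf_If>0$.

(f.3) $f$ is Hölder of order $\gamma\in(0,2]$ on $\mathbb R$. For $\gamma>1$ this means that $f'$ is Hölder of order $\gamma-1$, and $K$ is then required to be symmetric.

The kernel, which may be signed, always satisfies:

(K.1) $\int K=1$.

(K.2) $K$ is a bounded Borel function vanishing outside $[-1,1]$.

(K.3) $K$ is Riemann integrable.

Put $f_h=K_h*f$, so that $\sup|f_h-f|=O(h^\gamma)$, and let $d(h)=\int_I|f_h-f|$. Two further conditions are used only where stated:

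(f.4) $d(h)>0$ for every $h>0$.

(f.5) $\liminf_{h\to0}h^{-\gamma}d(h)>0$.

Both hold, with $\gamma=2$, for the standard normal density, $I=[-1,1]$ and every symmetric nonnegative kernel.

Roughness is measured by the averaged modulus (see Sendov and Popov, 1988),

$$\tau(\delta)=\int\operatorname{osc}(u,\delta)\,du,\qquad \operatorname{osc}(u,\delta)=\sup\{|K(y)-K(z)|:y,z\in(u-\delta,u+\delta)\}.$$

This is at most a constant times the ordinary modulus of continuity, and (K.3) says that $\tau(\delta)\to0$. Define

$$w(x)=\tau(e^{-x}),\qquad \theta_n=\sup_{1\le x\le n}(x/n)^{9/10}w(x),\qquad p_\gamma=\frac{2\gamma}{2\gamma+1},\qquad v_n=n^{-p_\gamma}+\theta_n.$$

Then $\theta_n\to0$. If $w(x)$ is $o(1/\log x)$, or $O((\log x)^{-q})$, or $O(x^{-p})$ with $p\le4/5$, then $\theta_n$ obeys the same bound with $x=n$.

**Theorem 1:** Almost surely, $1/(n\hat h)=O(v_n)$. In particular, if $w(x)=O(x^{-p_\gamma})$, then

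$$\liminf_n n^{1/(2\gamma+1)}\hat h>0\quad\text{a.s.}$$

**Theorem 2:** Assume (f.4). Almost surely, $\hat h\to0$ and the following hold.

(i) If $w(x)=o(1/\log x)$, then $R_n\to0$.

(ii) If (f.5) holds and $w(x)=O((\log x)^{-q})$ with $q>1$, then $R_n=O((\log\log n)^{-q})$.

(iii) If (f.5) holds and $w(x)=O(x^{-p})$ with $0<p<p_\gamma$, then $R_n=O(n^{-p^2/(1+p)})$.

Either one of the two kernel conditions of [M] implies $w(x)=o(1/x)$, which is more than enough for Theorem 1 and Theorem 2(i). The next result shows that these theorems cannot be improved. A *modulus* means a positive, nondecreasing, concave function $\omega$ on an interval $(0,\delta_0)$, with $\omega(0+)=0$.

**Theorem 3:** Fix $\gamma$ and a modulus $\omega$. In each case below there is a continuous, symmetric, nonnegative kernel with $\tau(\delta)=O(\omega(\delta))$ and the following property. For every $I$ and every $f$ satisfying (f.1)-(f.3), the stated limit holds along some sequence of sample sizes, with some $c>0$.

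(i) If $\limsup_{x\to\infty}\omega(e^{-x})\log x>0$, then $\Pr[R_n\ge c]\to1$.

(ii) If $\omega(e^{-x})=(\log x)^{-q}$ with $q>1$, then $\Pr[R_n\ge c(\log\log n)^{-q}]\to1$.

(iii) If $\omega(e^{-x})=x^{-p}$ with $0<p<p_\gamma$, and $\epsilon_n\to0$ is given in advance, then $\Pr[R_n\ge\epsilon_nn^{-p^2/(1+p)}]\to1$.

(iv) If $\limsup_{x\to\infty}x^{p_\gamma}\omega(e^{-x})=\infty$, then $n^{1/(2\gamma+1)}\hat h\to0$ in probability.

In (i) and (ii) the kernel does not depend on $\gamma$, and its ordinary modulus of continuity is also $O(\omega)$.

Thus the consistency threshold and the rate in (ii) are sharp for either notion of modulus. In (iii) and (iv), sharpness is claimed only for the averaged modulus.

**Theorem 4:** If $K$ is Lipschitz and $f$ is constant on a neighborhood of $I$, then

$$\lim_{t\to0}\limsup_n\Pr[\hat h\le t]=0,$$

and $R_n$ does not tend to $0$ in probability.

Hence (f.4) cannot be omitted, and Theorems 2 and 3 of [M] are not correct without some such condition. The strict inequality in Lemma 2.2.5 of [M] tacitly uses it.

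## 3. PROOF OF THEOREM 1

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. The letters $c,C$ denote positive constants that may change from line to line. A bound holds *with high probability* (w.h.p.) if, for each $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$, uniformly in its parameters. Polynomially many such bounds may be combined. By the Borel-Cantelli lemma they then hold for all large $n$, almost surely.

Two inequalities are used repeatedly. If $|g|\le M$ and $Pg^2\le\sigma^2$, Bernstein's inequality gives

$$|(P_n-P)g|\le C\big(\sigma\sqrt{x/n}+Mx/n\big)$$

outside probability $2e^{-x}$. Talagrand's inequality (see Bousquet, 2002) says that the supremum $Z$ of the left side, over a separable class of such functions, satisfies the same bound with $2EZ$ added.

Define

$$\beta_h=1_I\frac{f_h-f}{f},\qquad \xi_j=1_I(X_j)\frac{\hat f_j(X_j,h)-f_h(X_j)}{f(X_j)},\qquad \Delta_j=\xi_j+\beta_h(X_j).$$

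For $|g|\le1_I$ let

$$U_g(h)=n^{-1}\sum_jg(X_j)\xi_j-\int g\,(\hat f-f_h),\qquad U=U_{1_I}.$$

This is a U-statistic of order two whose kernel is centered in each variable. Both $\xi_j$ and $U_g$ are linear in $K$. By definition,

$$n^{-1}\sum_jg(X_j)\Delta_j=U_g(h)+\int g\,(\hat f-f_h)+P_n(g\beta_h).\tag{3.1}$$

Put $\ell(h)=n^{-1}\log\hat L(h)-P_n(1_I\log f)+P(I)$, so that $\ell(\hat h)\ge\sup\ell-1/n$. Let $\psi(y)=y-\log(1+y)$, with $\psi(y)=\infty$ for $y\le-1$. From (3.1),

$$\ell(h)=U(h)+(P_n-P)\beta_h-V(h),\qquad V(h)=n^{-1}\sum_j\psi(\Delta_j).\tag{3.2}$$

Since $\psi$ is convex and $\psi(y)\ge\psi(|y|)$,

$$V(h)\ge c\min(Y(h),1)^2,\qquad Y(h)=n^{-1}\sum_j|\Delta_j|.\tag{3.3}$$

The theorem will be deduced from five lemmas.

**Lemma 1.1:** W.h.p., for all intervals $J$ and all $h>0$,

$$|(P_n-P)J|\le C\big(\sqrt{P(J)\log n/n}+\log n/n\big),$$

$$|(P_n-P)\beta_h|+\big|(P_n-P)|\beta_h|\big|\le C\big(\sqrt{P_n(\beta_h^2)\log n/n}+\log n/n\big).$$

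In particular,

$$\text{every interval of length } t \text{ contains at most } C(nt+\log n)\text{ observations.}\tag{3.4}$$

**Lemma 1.2:** There is a $c_0>0$ such that, w.h.p., $\hat L(h)=0$ for all $h\le c_0\log n/n$.

**Lemma 1.3:** Let $m=nH\ge c_0\log n$ and $\max(\theta_n,n^{-9/10})\le v\le1$. Let $\mathcal G$ consist of at most $e^{nv}$ functions with $|g|\le1_I$. W.h.p., for all $h\in[H/2,H]$ and $g\in\mathcal G$,

$$|U_g(h)|\le C\big(v+\sqrt{v/m}\big),\qquad \int_I|\hat f-f_h|\le C\big(\sqrt v+m^{-1/2}\big).$$

**Lemma 1.4:** For nonrandom $h$ with $\log n\le m=nh\le n^{4/5}$, w.h.p.,

$$\max_j|\xi_j|\le C\sqrt{\log n/m},\qquad n^{-1}\sum_j\xi_j^2\le C/m.$$

Lemmas 1.3 and 1.4 require only (K.2) of the kernel, and their constants depend on it only through a bound on $\sup|K|$.

**Lemma 1.5:** There are constants $\Lambda,H_0$ with the following property. For $1/n\le H\le H_0$, take $\lfloor(b-a)/(\Lambda H)\rfloor$ disjoint intervals $J\subset I$ of length $\Lambda H$. Outside probability $e^{-c/H}$,

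$$Z_H:=\inf_{H/2\le h\le H}\sum_J\Big|\int_J(\hat f-f_h)\Big|\ge c(nH)^{-1/2}.$$

To obtain the theorem, let $h_0=n^{-1/(2\gamma+1)}$. Lemma 1.1 gives $|(P_n-P)\beta_h|\le Cv_n$ for $h\le h_0$. Since $\psi(y)\le y^2$ for $|y|\le1/2$, Lemmas 1.3 and 1.4 give

$$\ell(h_0)\ge-Cv_n\quad\text{w.h.p.}\tag{3.5}$$

Fix a small $\epsilon>0$ and suppose $c_0\log n\le m=nH\le\epsilon/v_n$. Then $H\le\epsilon h_0$ and $H^\gamma\le\sqrt{\epsilon/m}$. Let $\mathcal G$ consist of the functions $\sum_J\pm1_J$. By (3.1), for $h\in[H/2,H]$,

$$Y(h)\ge Z_H-\max_{g\in\mathcal G}|U_g(h)|-\sup|\beta_h|.\tag{3.6}$$

Lemma 1.3, with $v$ a suitable multiple of $1/m$, bounds the middle term by $C/m$. Thus $Y(h)\ge cm^{-1/2}$ for small $\epsilon$ and large $n$. Now (3.2), (3.3) and Lemma 1.3 with $v=v_n$ yield

$$\ell(h)\le C\big(v_n+\sqrt{v_n/m}\big)-c/m\le(C\sqrt\epsilon-c)/m\le-cv_n/(2\epsilon),$$

with constants independent of $\epsilon$. Apply this to the $O(\log n)$ admissible values $H=2^{-i}\epsilon/(nv_n)$. If $\epsilon$ is small, (3.5) and Lemma 1.2 then show that $n\hat h>\epsilon/v_n$ w.h.p. It remains to prove the lemmas.

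**Proof of Lemma 1.1**

For the first bound, apply Bernstein's inequality to the intervals whose endpoints are $(i/n)$-quantiles of $P$. Every interval lies between two of these whose probabilities differ by at most $2/n$.

For the second, note that $\sup|f_h-f_{h'}|\le C|h-h'|^{\min(\gamma,1)}$ and $\sup|f_h|\le C/h$. So $\{\beta_h\}$ has a $(1/n)$-net of polynomial size in the uniform norm. Apply Bernstein's inequality to $\beta$, $|\beta|$ and $\beta^2$ for each member $\beta$ of the net. The last application gives $P\beta^2\le2P_n\beta^2+C\log n/n$, and the bound follows.

**Proof of Lemma 1.2**

This is the isolated point argument of Chow, Geman and Wu (1983) and [M]. Put $c_0=1/(6\sup f)$ and $t=c_0\log n/n$, and place $\lfloor(b-a)/(3t)\rfloor$ disjoint blocks of length $3t$ in $I$. If a block contains exactly one observation, lying in its middle third, then $\hat L(h)=0$ for $h\le t$.

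For a Poisson process of intensity $nf$ these events are independent, and each has probability at least $n^{-1/2}$ for large $n$. So none occurs with probability at most $\exp(-c\sqrt n/\log n)$. Conditioning on a total of $n$ points multiplies this bound by at most $e\sqrt n$.

**Proof of Lemma 1.3**

Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical measures $P'$ and $P''$. For a function $G$ write

$$\zeta[G](x)=\int G_H(x-y)\,d(P'-P)(y),\qquad x\in I.$$

*Step 1.* Suppose $|G|\le C$ and $\int|G|\le C\varepsilon$. For $r>0$ put $u=\sqrt{r\varepsilon/m}+r\varepsilon$ and $t=u/r$. It will be shown that, outside probability $2e^{-3nr}$,

$$\Phi:=\int_I\min\big(\zeta[G]^2/t,\,|\zeta[G]|\big)\le Cu.\tag{3.7}$$

Let $Z$ be the supremum of $\int\phi\,\zeta[G]$ over all $\phi$ with $|\phi|\le1_I$ and $\int\phi^2\le r$. The Schwarz inequality gives $EZ\le C\sqrt{r\varepsilon/m}$. The functions $y\mapsto\int\phi(x)G_H(x-y)\,dx$ are bounded by $C\varepsilon$, and by Young's inequality their second moments are at most $Cr\varepsilon^2$. Talagrand's inequality therefore gives $Z\le Cu$ with the required probability.

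The function $\phi_0=1_I\operatorname{sign}(\zeta[G])\min(|\zeta[G]|/t,1)$ satisfies $\int\phi_0\,\zeta[G]=\Phi$ and $\int\phi_0^2\le\Phi/t$. If $\Phi>u$, then $\phi_0\sqrt{u/\Phi}$ is admissible, so $\sqrt{u\Phi}\le Z\le Cu$. This proves (3.7).

*Step 2.* For $z=H/h\in[1,2]$ put $K^z(y)=zK(zy)$, so that $K_h=(K^z)_H$. Let $\varepsilon_k=2^{-k}$ for $0\le k\le k^*$, where $k^*$ is the last index with $\varepsilon_k\ge v$. Define

$$r_k=\max\{v,(v/\varepsilon_k)^{10/9}\},\qquad u_k=\sqrt{r_k\varepsilon_k/m}+r_k\varepsilon_k,\qquad t_k=u_k/r_k.$$

Then $w(nr_k)\le\varepsilon_k\le t_k$ and $t_{k-1}\le Ct_k$. Also $r_k\varepsilon_k\le v\varepsilon_k+v(v/\varepsilon_k)^{1/9}$. Summing geometric series gives

$$t_{k^*}+\sum_ku_k\le C\big(v+\sqrt{v/m}\big),\qquad \sum_k\sqrt{t_ku_k}\le C\big(\sqrt v+m^{-1/2}\big).\tag{3.8}$$

At level $k$, partition $[1,2]$ into dyadic intervals of a common length in $[e^{-nr_k}/2,e^{-nr_k})$. These partitions are nested. Let $Q_k$ be the interval containing $z$, let $z_k$ be its left endpoint, and put

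$$B_k=\sup_{z',z''\in Q_k}|K^{z'}-K^{z''}|.$$

Then $B_k\le C$ and $\int B_k\le2w(nr_k)+Ce^{-nr_k}\le C\varepsilon_k$. Consequently

$$|\zeta[K^{z'}-K^{z''}]|\le|\zeta[B_k]|+C\varepsilon_k\qquad(z',z''\in Q_k).\tag{3.9}$$

Put $G_0=K^{z_0}$ and $G_k=K^{z_k}-K^{z_{k-1}}$. There are at most $2e^{nr_k}$ intervals at level $k$, and $nr_k\ge n^{1/10}$. Hence, w.h.p., (3.7) holds with the parameters of level $k$ for all the functions $G_k$ and $B_k$. By (3.4), applied to the first part of the sample, w.h.p. also $|\zeta[K^z]|\le C\le Ct_0$ for all $z$. Condition on a first part with these properties.

Let $T(x)$ be the first $k\le k^*$ with $|\zeta[B_k](x)|>t_k$, or $k^*$ if there is none. On $I$ define

$$\lambda_k=\zeta[G_k]\,1\{T\ge k\},\qquad \chi_k=t_k1\{|\zeta[B_k]|>t_k\}.$$

These depend on $z$ only through $Q_k$, and $\sum_k\lambda_k=\zeta[K^{z_T}]$. Use (3.9) at level $k-1$ on $\{T\ge k\}$, at level $k^*$ if no threshold is exceeded, and the bound $Ct_0$ when $k=0$. This gives

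$$|\lambda_k|\le Ct_k,\qquad \Big|\zeta[K^z]-\sum_k\lambda_k\Big|\le Ct_{k^*}+C\sum_k\chi_k.\tag{3.10}$$

By (3.7),

$$\int_I(\lambda_k^2+\chi_k^2)\le Ct_ku_k,\qquad\int_I\chi_k\le Cu_k.$$

It follows from (3.8) that $\int_I|\zeta[K^z]|\le C(\sqrt v+m^{-1/2})$. The same is true of the other part of the sample, and the second assertion of the lemma follows.

Next apply Bernstein's inequality for $P''$, with $x=3nr_k$, to the functions $g\lambda_k/f$ and $1_I\chi_k$. There are at most $Ce^{2nr_k}$ of them at level $k$, so w.h.p. all their deviations are at most $Cu_k$. By (3.8) and (3.10), w.h.p.,

$$\sup_{z,g}\big|(P''-P)(g\,\zeta[K^z]/f)\big|\le C\big(v+\sqrt{v/m}\big).\tag{3.11}$$

*Step 3.* The average of $(P''-P)(g\,\zeta[K^z]/f)$ over all splits of the sample is exactly $U_g(h)$. Thus $S=\sup_{h,g}|U_g(h)|$ is at most an average of variables distributed as the left side $S'$ of (3.11). If $y\ge1/n$ denotes the right side, then

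$$\Pr[S>2y]\le y^{-1}E(S'-y)_+\le Cn^3\Pr[S'>y],$$

because $S'\le Cn^2$ always. This proves the first assertion.

**Proof of Lemma 1.4**

The first bound is Bernstein's inequality, conditionally on $X_j$. For the second, use (3.7) with $H=h$, $G=K$, $\varepsilon=1$ and $r=1/m$. Since $|\zeta[K]|\le C$ w.h.p., it gives $\int_I\zeta[K]^2\le C/m$. Bernstein's inequality with $x=n/m\ge n^{1/5}$ then gives $P''(1_I\zeta[K]^2/f^2)\le C/m$ w.h.p. By Jensen's inequality, $n^{-1}\sum\xi_j^2$ is at most the average of this quantity over all splits. Step 3 above completes the proof.

**Proof of Lemma 1.5**

Write $\int_J(\hat f-f_h)=(P_n-P)\rho_{J,h}$, where $\rho_{J,h}(y)=\int_JK_h(x-y)\,dx$. The functions $\rho_{J,h}-1_J$ and $H\,\partial\rho_{J,h}/\partial h$ are bounded, and vanish except within $H$ of the endpoints of $J$. Bounding a supremum by the value at $H$ plus the integral of the absolute derivative gives

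$$E\sup_{H/2\le h\le H}|(P_n-P)(\rho_{J,h}-1_J)|\le C\sqrt{H/n}.$$

The second and fourth binomial moments give $E|(P_n-P)J|\ge c\sqrt{\Lambda H/n}$ when $1/n\le P(J)\le1/2$. Neither constant depends on $\Lambda$. So for $\Lambda$ large and $H_0$ small, $EZ_H\ge c(nH)^{-1/2}$.

Changing one observation changes $Z_H$ by at most $2n^{-1}\int|K|$. The bounded differences inequality (McDiarmid, 1989) then gives

$$\Pr[Z_H<EZ_H/2]\le\exp\{-cn(EZ_H)^2\}\le e^{-c/H}.$$

This finishes the proof of Theorem 1.

## 4. PROOF OF THEOREM 2

The bias and the random error are treated in separate lemmas. Neither lemma needs (f.4).

**Lemma 2.1:** There is a constant $H_1$ such that, w.h.p., $\hat h\le H_1$ and

$$d(\hat h)^2\le C\big(v_n+\hat h^\gamma\sqrt{\log n/n}\big).$$

**Lemma 2.2:** Let $\log n\le m\le n$ and $1\le x_1\le\dots\le x_k$, with $k\le n$. Put $w_0=1$, $w_i=w(x_i)$ and $L_i=x_i+\log n$. W.h.p.,

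$$\sup_{m/n\le h\le1}\ \sup_x|\hat f(x,h)-f_h(x)|\le Cw_k+C\sum_{i=1}^k\Big(\sqrt{w_{i-1}L_i/m}+L_i/m\Big).$$

By Lemma 2.1, $d(\hat h)\to0$ a.s. Since $d$ is continuous, (f.4) implies $\hat h\to0$, and so $\sup|f_{\hat h}-f|\to0$. Under (f.5) the lemma gives $\hat h^{2\gamma}=O(v_n)$, so $\sup|f_{\hat h}-f|=O(\sqrt{v_n})$. This is negligible compared with the rates in (ii) and (iii).

By Theorem 1, Lemma 2.2 applies to $\hat h$ with $m=c/v_n$. Taking $k=1$ and $x_1=\log n$ bounds the random error by

$$C\{w(\log n)+\sqrt{v_n\log n}\},$$

which proves (i) and (ii). For (iii), take $m=cn^p$, $x_i=2^i$, and $2^k$ of order $m^{1/(1+p)}$. Since $p<1$, the bound is then $O(m^{-p/(1+p)})$, as required.

**Proof of Lemma 2.1**

From (1.1), $\ell(h)\le P_n(I)\log(C/h)+C/h+1$. Together with (3.5), this gives $\hat h\le H_1$ w.h.p.

By the proof of Theorem 1, only those $h\le H_1$ with $nh\ge\max(c/v_n,c_0\log n)$ need be considered. Apply Lemma 1.3 on dyadic blocks with $v=v_n$. Let $\mathcal G$ consist of $1_I$ and the signs of the members of the net in the proof of Lemma 1.1. For each $h$, some $g\in\mathcal G$ has

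$$P_n(g\beta_h)\ge P_n|\beta_h|-2/n\ge d(h)-C\sqrt{\log n/n}.$$

Hence (3.1) gives $Y(h)\ge d(h)-C\sqrt{v_n}$. As $d$ is bounded, (3.2) and (3.3) give

$$\ell(h)\le Cv_n+Ch^\gamma\sqrt{\log n/n}-c\,(d(h)-C\sqrt{v_n})_+^2.$$

Comparison with (3.5) proves the lemma.

**Proof of Lemma 2.2**

Let $K^{(0)}=0$ and

$$K^{(i)}(u)=\sup_y\{K(y)-2e^{x_i}|u-y|\sup|K|\}.$$

For $i\ge1$ this function has Lipschitz constant $Ce^{x_i}$, vanishes outside $[-2,2]$, and satisfies $K\le K^{(i)}\le K+\operatorname{osc}(\cdot,e^{-x_i})$. The differences $G^{(i)}=K^{(i)}-K^{(i-1)}$ are bounded, $\int|G^{(i)}|\le Cw_{i-1}$, and

$$\hat f(x,h)-f_h(x)\le Cw_k+\sum_i(P_n-P)G^{(i)}_h(x-\cdot).$$

For fixed $x$, $h$ and $A$, Bernstein's inequality bounds the $i$th term as claimed, outside probability $2e^{-AL_i}$. The points $x$ with $P[x-2,x+2]\ge1/n$ are covered by $Cn$ unit intervals. On these, a grid of $e^{CL_i}$ pairs $(x,h)$ approximates the $i$th term within $1/n$, so a union bound applies. For the other $x$, Lemma 1.1 bounds that term by $C\log n/m$. Applying the same argument to $-K$ finishes the proof.

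## 5. PROOF OF THEOREM 3

A *comb* of height $\alpha$, width $\eta\le1/2$ and mesh $s=\eta/N$ is a function

$$W(u)=\alpha\sum_{|l|<N}\sigma_l\,(1-|u/s-l|)_+,\qquad \sigma_l=\sigma_{-l}=\pm1.$$

Put $\mu=\alpha\eta$. The averaged modulus of $W$ is at most

$$C\mu\min(1,\delta/s)+C\alpha\delta.\tag{5.1}$$

If $\eta=1/2$, this also bounds its ordinary modulus.

Fix a sequence $\kappa_k\le k$ in which every positive integer occurs infinitely often. Stage $k$ of the construction has a sample size $n=n_k$ and a comb $W$. In cases (ii) and (iii) it also has a second comb $\tilde W$, whose parameters carry a tilde. In the other cases put $\tilde W=0$ and $\tilde\mu=r=0$. The first comb will force $\hat h$ to be small, and the second will enlarge the error at that bandwidth. Suppressing the index $k$, let

$$D=\kappa n/\alpha,\qquad N=\lceil e^D\rceil,\qquad r=\lceil k\tilde\eta/\mu+\log^2n\rceil,\qquad\tilde N=8^r.$$

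The parameters in the four cases are:

(i) $\eta=1/2$ and $\mu=1/\log n$.

(ii) $\eta=\tilde\eta=1/2$, $\mu=(\log n)^{-q}$ and $\tilde\mu=(\log\log n)^{-q}$.

(iii) $\mu=D^{-p}$ and $\tilde\eta=n^{-p^2/(1+p)}$.

(iv) $\mu=kn^{-p_\gamma}$.

All heights at stage $k$ are required to be at most $2^{-k-4}n_{k-1}^{-2}$, where $n_0=1$. In (i) and (ii) this holds for large $n$. In (iii) and (iv) the heights are fixed before $n$ is chosen. In (iii), $r$ is then of order $n^{p/(1+p)}$, and $\tilde\alpha$ is taken so small that $\tilde\mu\le r^{-p}$ for large $n$.

By taking $n_k$ large, given all earlier choices, the following can be arranged.

(a) $\eta\le1/2$, $\mu\le1/\log n$ and $r\le\sqrt n$. The sum of the earlier combs has Lipschitz constant at most $\log n$. In (iii), $\tilde\alpha\ge k\epsilon_n$.

(b) As $k\to\infty$, $n^{-p_\gamma}=o(\mu)$ and $\tilde\mu\{(r/n)^{9/10}+\sqrt{\log n/n}\}=o(\mu)$. In (ii) and (iii), $\mu+\omega(e^{-n})\log n=o(\tilde\mu)$.

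(c) $\mu_k\le\mu_{k-1}/2$, $\mu_k/s_k\ge2\mu_{k-1}/s_{k-1}$ and $\mu_k\le C\omega(s_k)$, and likewise for the second combs.

For the last inequality in (c), use $s\ge e^{-2D}\ge e^{-n^2}$ and $\tilde s\ge e^{-3r}$. It then holds for all large $n$ in (ii) and (iii). In (i) and (iv) it holds for infinitely many $n$, by the hypothesis on $\omega$, and $n_k$ is chosen among these. In (i) and (ii), condition (b) holds for every $\gamma$.

Now define

$$K(u)=\tfrac34c_*(1-u^2)_++\sum_k\{W_k(u)+\tilde W_k(u)\},$$

with $c_*$ chosen so that $\int K=1$. The heights sum to at most $1/8$, so $|c_*-1|\le1/8$, and $K$ is continuous, symmetric and nonnegative. By (c) and concavity,

$$\sum_{s_k\le\delta}\mu_k+\sum_{s_k>\delta}\mu_k\delta/s_k\le C\omega(\delta),$$

since each sum is at most twice its largest term. The same holds for the second combs. So (5.1) gives all the assertions about moduli.

The signs are supplied by the next two lemmas. For a finite configuration $(x_i)$, let $\Pi(h)$ count the ordered pairs $i\ne j$ with $|x_i-x_j|<\eta h$.

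**Lemma 3.1:** For large $n$, the signs of $W$ can be chosen so that its integral over every interval is at most $CN^{-1/4}$ in absolute value, and so that the following is true. For every density bounded by $k$, outside probability $Ckn^{-2}$, the observations $x_i$ falling in $[-k,k]$ have these two properties.

(A) For all $h\in[1/n,n]$,

$$\sum_j\Big|\sum_{i\ne j}W\Big(\frac{x_j-x_i}h\Big)\Big|\le\alpha\big(5\sqrt{D\,\Pi(h)}+1\big).$$

(B) If $h_1\in\{1/n,2/n,\dots,1\}$ and $\Pi(2h_1)\le D$, then some $h_*\in[h_1,(1+e^{-n/10})h_1]$ satisfies, for all $i\ne j$,

$$W\big((x_j-x_i)/h_*\big)\ge\alpha\,1\{|x_i-x_j|\le\eta h_1/2\}.$$

**Lemma 3.2:** For large $r$ there is an even sequence of signs $(\tilde\sigma_l)_{l\in\mathbb Z}$ with the following property. Every set $F$ of at most $r$ integers has translates $F+i_+$ and $F+i_-$, with $0\le i_\pm<4^r$, on which the signs are all $+1$ and all $-1$ respectively.

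With these signs the kernel is completely specified, without reference to $f$ or $I$.

**Lemma 3.3:** Given $f$ and $I$, there are constants $\kappa$ and $C$ such that, as $k\to\infty$ with $\kappa_k=\kappa$,

$$\Pr[n\hat h\le C/\mu]\to1.$$

Part (iv) of the theorem is immediate from Lemma 3.3.

For part (i), the lemma gives $\hat h\le\bar h=C\log n/n$. The clustering argument of Erdős and Rényi (1970) now applies. Fill $I$ with disjoint intervals $J$ of length $M\bar h$. By Stirling's formula, a Poisson variable of mean $\lambda=nP(J)$ exceeds $(1+4/M)\lambda$ with probability at least $c\lambda^{-1/2}e^{-16\lambda/M^2}$. For a large fixed $M$, this is at least $n^{-1/2}$. As in Lemma 1.2, w.h.p. some $J$ has $P_n(J)\ge(1+4/M)P(J)$.

Let $J^+$ be this interval extended by $\bar h$ at each end. By (f.2) and uniform continuity, $P(J^+)\le(1+3/M)P(J)$ for large $n$. Since $K\ge0$, also $\int_{J^+}\hat f(x,\hat h)\,dx\ge P_n(J)$. Therefore $R_n\ge\inf_If/(M+2)$, which proves (i).

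For parts (ii) and (iii), write $h=\hat h$. By the pigeonhole principle, some $x_0\in I$ has at least $cnh\tilde\eta$ observations within $\tilde\eta h/2$. By (3.4) and Lemma 3.3, at most $r/2$ observations lie within $2\tilde\eta h$ of $x_0$ when $k$ is large. For each of the latter, put $\lfloor(x_0-X_i)/(h\tilde s)\rfloor$ and the next integer into $F$.

Lemma 3.2 provides points $x_\pm=x_0+i_\pm h\tilde s$, within $2^{-r}\tilde\eta h$ of $x_0$, such that

$$\pm\tilde W\big((x_\pm-X_i)/h\big)\ge\tilde\alpha\,1\{|X_i-x_0|\le\tilde\eta h/2\}\quad\text{for all }i.$$

So $\tilde W$ contributes at least $c\tilde\mu$ to $\hat f(x_+,h)-\hat f(x_-,h)$. By (3.4), the contribution of $W$ is $O(\mu+\log n/(nh))$, which is $o(\tilde\mu)$ by Theorem 1 and (b). The parabola and the earlier combs contribute $O(1/n)$, by (a) and $r\ge\log^2n$. So do the later combs, whose heights sum to at most $n^{-2}$. Finally, $|f(x_+)-f(x_-)|=O(1/n)$. Hence $R_n\ge c\tilde\mu$ with probability tending to one, which proves (ii) and (iii).

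The three lemmas remain to be proved.

**Proof of Lemma 3.1**

Choose $\sigma_0,\dots,\sigma_{N-1}$ independently and uniformly. By Kolmogorov's inequality, their partial sums are at most $N^{3/4}$ in absolute value, outside probability $N^{-1/2}$. This gives the bound on integrals.

Call a configuration of at most $n$ points *separated* if $0$ and the distances $|x_i-x_j|$, $i<j$, differ from one another by at least $n^{-6}$. The sample fails to be separated with probability at most $Ckn^{-2}$. Fix a separated configuration. Each value $W(u)$, $u>0$, involves at most two signs, and positive arguments at least $2s$ apart involve disjoint sets of signs.

The left side of (A) is the maximum over $e\in\{-1,1\}^n$ of

$$\sum_{i<j}(e_i+e_j)W(|x_i-x_j|/h).$$

For fixed $e$ and $h$, the summands are independent, centered and bounded by $2\alpha$, and at most $\Pi(h)/2$ can be nonzero. By Hoeffding's inequality the sum exceeds $5\alpha\sqrt{D\Pi(h)}$ with probability at most $e^{-6D}$.

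Use a grid of spacing $1/(2Nn^2)$ in $\log h$, which has at most $e^{2D}$ points. Since $|uW'(u)|\le2\alpha N$, rounding $h$ down to the grid changes the left side of (A) by at most $\alpha$, and it does not increase $\Pi$. As $2^n\le e^D$, (A) fails with probability at most $e^{-3D}$.

For (B), try the bandwidths given by

$$1/h=1/h_1-2\nu sn^6,\qquad \nu=0,1,\dots,\lfloor e^{-n/10}/(4sn^6)\rfloor.$$

All lie in the required range, and only the pairs counted by $\Pi(2h_1)$ matter. For these pairs, the arguments $|x_i-x_j|/h$ belonging to different pairs or to different trials are at least $2s$ apart. So the trials are independent. A trial succeeds if all the signs it involves are $+1$, which has probability at least $2^{-D}$. There are at least $e^{9D/10}/(4n^6)$ trials. Hence, for large $n$, (B) fails for some $h_1$ with probability at most $e^{-3D}$.

Let $\mathcal B_j\subset[-k,k]^j$ be the set of separated configurations for which (A) or (B) fails, and let $|\mathcal B_j|$ be its Lebesgue measure. For every density bounded by $k$, the probability of observing such a configuration is at most

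$$\sum_j\binom nj k^j|\mathcal B_j|.$$

This quantity does not involve the density. By Fubini's theorem its mean over the signs is at most $2(1+2k^2)^ne^{-3D}\le e^{-D}$, since $D\ge2^{k+4}n$. So some choice of signs makes it at most $3e^{-D}$ and also satisfies the bound on integrals.

**Proof of Lemma 3.2**

Choose the signs at random, subject to being even and periodic modulo $Q=4^r$. Modulo $Q$, each set $(F+i)\cup-(F+i)$ meets at most $2r^2$ of the sets of this form. So at least $Q/(2r^2)$ of them are pairwise disjoint, and each of these carries a prescribed constant sign with probability at least $2^{-r}$. The probability of failure for some $F$ is at most $2Q^r\exp\{-2^r/(2r^2)\}$, which is less than one for large $r$.

**Proof of Lemma 3.3**

All statements below hold with probability tending to one. The constants do not depend on $\kappa$, but the $o(\cdot)$ terms may. By Lemma 2.1, only $h\le H_1$ need be considered. Until the end of the proof, suppose also that $nh\ge1/\mu\ge\log n$.

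Write $K=K^\circ+W+K^>$, where $K^>$ is the sum of the later stages, and let brackets indicate the kernel used in $U$ and $\xi_j$. Since $|K^>|\le n^{-2}$, its contributions are $O(1/n)$. By (5.1), (a) and (b), the quantity $\theta_n$ for $K^\circ$ is at most

$$Cn^{-9/10}\log n+C\tilde\mu(r/n)^{9/10}=o(\mu).$$

So Lemma 1.3 gives $U[K^\circ]=o(\mu)$, uniformly in $h$.

The centering terms in $U[W]$ are negligible. Indeed, $|\int_IW_h(x-y)\,dx|\le CN^{-1/4}$. Also, approximating $u\mapsto f(x-hu)$ by a step function with about $N^{1/8}$ steps shows that $\sup|W_h*f|\le CN^{-\min(\gamma,1)/8}$. Therefore

$$U(h)=\frac1{n(n-1)h}\sum_j\frac{1_I(X_j)}{f(X_j)}\sum_{i\ne j}W\Big(\frac{X_j-X_i}h\Big)+o(\mu).\tag{5.2}$$

For large $k$, only observations in $[-k,k]$ enter this sum.

For $t\ge1/n$, the number of pairs of observations within distance $t$ has mean $O(n^2t)$ and variance $O(n^3t^2)$. Here $n\eta h\ge1$. Chebyshev's inequality at dyadic values therefore gives

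$$\Pi(h)\le C_1n^2\eta h\qquad\text{for }1/(n\mu)\le h\le H_1.\tag{5.3}$$

Take $\kappa\ge4C_1$ and put $h_1=n^{-1}\lfloor\kappa/(2C_1\mu)\rfloor$. Then $nh_1\ge1/\mu$ and $\Pi(2h_1)\le D$. By (b), $h_1^{2\gamma}=o(\mu)$ and $nh_1=o(n^{4/5})$.

*A good small bandwidth.* By the same variance bound, at least $cn^2\eta h_1$ pairs have $X_j\in I$ and $|X_i-X_j|\le\eta h_1/2$. So (B) and (5.2) give

$$U(h_*)\ge c_1\mu$$

for a constant $c_1>0$.

Apply Lemma 1.4 to $K^\circ$ at $h_1$. The Lipschitz constant of $K^\circ$ is $O(e^{3\sqrt n})$, so passing from $h_1$ to $h_*$ changes each $\xi_j[K^\circ]$ by $O(1/n)$. For the comb, (3.4) and (5.3) give

$$\max_j|\xi_j[W]|\le C\mu(1+\alpha\log n)=o(1),\qquad n^{-1}\sum_j|\xi_j[W]|\le C\mu,\tag{5.4}$$

so that $n^{-1}\sum\xi_j[W]^2=o(\mu)$. It follows that at $h_*$,

$$\max_j|\Delta_j|\le C\kappa^{-1/2}+o(1),\qquad n^{-1}\sum_j\Delta_j^2\le C\mu/\kappa+o(\mu).$$

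Lemma 1.1 gives $(P_n-P)\beta_{h_*}=o(\mu)$. By (3.2), $\kappa$ can be fixed so large that

$$\ell(h_*)\ge c_1\mu/2.\tag{5.5}$$

*Larger bandwidths.* From (A), (5.2) and (5.3),

$$U(h)\le C\sqrt{\kappa\mu/(nh)}+o(\mu).\tag{5.6}$$

Next, uniformly in $h$,

$$\max_j|\xi_j|\le\Xi:=C\big(\sqrt\mu\,\log^{3/2}n+\mu\log n+\tilde\mu\big).$$

For $W$ and $\tilde W$ this follows from (3.4), as in (5.4). The parabola and the earlier combs have total variation $O(\log n)$, and for them it follows from Lemma 1.1 by integration by parts. By (b), $\Xi\sqrt{\log n/n}=o(\mu)$.

By (3.4) the $\Delta_j$ are bounded, so $\psi(\Delta_j)\ge c\Delta_j^2$. Hence $(P_n\beta_h^2)^{1/2}\le C\sqrt{V(h)}+\Xi$. When $V(h)$ is finite, Lemma 1.1 now gives

$$(P_n-P)\beta_h-V(h)\le C\sqrt{V(h)\log n/n}-V(h)+o(\mu)\le o(\mu).$$

When $V(h)$ is infinite, $\ell(h)=-\infty$. So $\ell(h)$ also obeys the bound (5.6). Consequently $\ell(h)\le c_1\mu/4$ whenever $nh\ge C_2\kappa/\mu$, for a suitable $C_2$. Comparison with (5.5) proves the lemma, and with it Theorem 3.

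## 6. PROOF OF THEOREM 4

Decrease $H_0$ so that $\beta_h=0$, and hence $\ell=U-V$, for $h\le H_0$. Since $U_g$ is degenerate,

$$EU_g(h)^2\le C(n^2h)^{-1}\int g^2.$$

The same bound holds for $h\,\partial U_g/\partial h$, which is the statistic belonging to the bounded kernel $-(uK(u))'$. Therefore

$$E\sup_{H/2\le h\le H}|U_g(h)|\le\frac C{n\sqrt H}\Big(\int g^2\Big)^{1/2}.$$

Take $g=1_I$, and then $g=1_J$ for the intervals of Lemma 1.5. With $m=nH$, this gives

$$E\sup|U|\le C\sqrt H/m,\qquad E\sup\sum_J|U_{1_J}|\le C/m.$$

By (3.3), (3.6), Lemma 1.5 and Markov's inequality, $\ell\le-c/m$ throughout $[H/2,H]$, outside probability $C(\sqrt H+m^{-1/2})$. Sum over $H=2^{-i}t\ge c_0\log n/n$ and use Lemma 1.2. For $t\le H_0$ it follows that

$$\Pr\Big[\sup_{h\le t}n\ell(h)>-c/t\Big]\le C\sqrt t+o(1).$$

At the fixed bandwidth $H_0$, however, $U=O_p(1/n)$ and $E\xi_j^2=O(1/n)$, while $\max|\xi_j|\to0$ in probability by Bernstein's inequality. Thus $n\ell(H_0)=O_p(1)$, and the first assertion follows.

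For fixed $t>0$, integration by parts and the Glivenko-Cantelli theorem give

$$\sup_{h\ge t}\sup_x|\hat f(x,h)-f_h(x)|\to0\quad\text{a.s.}$$

The function $h\mapsto\sup_x|f_h(x)-f(x)|$ is continuous and tends to $\sup f$ as $h\to\infty$. It never vanishes. For if $f_h=f$ on $\mathbb R$, the Fourier transform of $K$, which is entire, would equal one near the origin and hence everywhere, contrary to the Riemann-Lebesgue lemma. So this function is bounded away from zero on $[t,\infty)$, and the second assertion follows from the first.

## REFERENCES

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris, 334, 495-500.

Broniatowski, M., Deheuvels, P. and Devroye, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. Ann. Statist., 17, 1070-1086.

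Chow, Y.S., Geman, S. and Wu, L.D. (1983). Consistent cross-validated density estimation. Ann. Statist., 11, 25-38.

de la Peña, V.H. and Giné, E. (1999). Decoupling: From Dependence to Independence. New York: Springer.

Devroye, L. and Wagner, T.J. (1980). The strong uniform consistency of kernel density estimates. Multivariate Analysis V (P.R. Krishnaiah, ed.), 59-77. Amsterdam: North-Holland.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. J. Analyse Math., 23, 103-111.

Hall, P. (1987). On Kullback-Leibler loss and density estimation. Ann. Statist., 15, 1491-1519.

Marron, J.S. [M]. Uniform consistency of a cross-validated density estimator. Technical report, University of North Carolina, Chapel Hill.

Marron, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. Ann. Statist., 13, 1011-1023.

McDiarmid, C. (1989). On the method of bounded differences. Surveys in Combinatorics, 148-188. Cambridge University Press.

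Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. Ann. Statist., 15, 780-799.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 15, 897-919.

Sendov, B. and Popov, V.A. (1988). The Averaged Moduli of Smoothness. Chichester: Wiley.

Silverman, B.W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. Ann. Statist., 6, 177-184.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist., 12, 1285-1297.

van Es, A.J. (1991). Aspects of Nonparametric Density Estimation. CWI Tract 77, Amsterdam.

Vapnik, V.N. (1995). The Nature of Statistical Learning Theory. New York: Springer.
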